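# Second-order coding theorems for compound problems with entangled jamming via quantum information densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mosonyi, IEEE Trans. Inf. Theory **61**:2997–3012 (2015), gave a unified derivation of the first-order achievable rates for Stein's lemma with composite null hypothesis, universal state compression, and compound classical-quantum channels. Here we solve all three problems to second order, at any fixed error in $(0,1)$, and in a stronger model. The source or channel is an unknown member of an arbitrary family, and in addition a jammer of arbitrary dimension feeds an arbitrary entangled state into its $n$ uses. We assume that the outputs are finite-dimensional and that the alternative hypothesis is i.i.d. and positive definite. For channel coding we assume a finite input alphabet, the maximal error criterion, and a random permutation shared by sender and receiver. We show that the optimum equals the worst-case normal approximation over *memoryless* jamming up to $O(n^{2/5}\log^2n)$, uniformly in the family. Without a jammer, the remainder is $O(\log n)$ and no shared randomness is needed. The main tool is an operator inequality that bounds the error of the universal Schur–Weyl test, on every state, by the tail of a sum of single-site observables.

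## I. Introduction

The information density of two probability distributions $p,q$ is the random variable $\log(p/q)$, taken under $p$. On $n$ independent copies it is a sum of independent terms. Strassen [2] used this to show that the optimal performance in hypothesis testing, source coding and channel coding at a fixed error $\varepsilon$ is governed by expressions of the form
$$nD+\sqrt{nV}\,\Phi^{-1}(\varepsilon).\tag{1}$$
Here $D$ and $V$ are the mean and variance of an information density, and $\Phi$ is the standard normal distribution function.

For non-commuting states $\rho,\sigma$ there are several candidates for the information density. The first is a classical random variable introduced by Nussbaum and Szkoła [3]. It leads to (1) for known i.i.d. states and channels [4], [5], [6]. The second is an observable built from Schur–Weyl duality, which underlies Hayashi's universal tests and codes [7], [8]. The third is the sum of the single-site observables $\log\rho-\log\sigma$. It is the easiest to analyze on correlated states, but measuring it does not in general give an optimal test, even to first order.

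Mosonyi [1, Theorems IV.4, IV.9, IV.18] used Rényi divergences to obtain the first-order rates in three compound problems, where the state or channel is an unknown member of an arbitrary family. Our aim is to find the second-order terms, with matching converses, and at the same time to remove the i.i.d. assumption. We give every member of the family an extra quantum input controlled by a jammer, who may entangle the $n$ uses. This includes compound, arbitrarily varying and fully quantum arbitrarily varying sources and classical-input channels.

First-order rates are known in such models [9], [10], [11], [12], [13]. The standard reduction to memoryless jamming [14], [15] multiplies the error by a polynomial in $n$. At a fixed error this costs a term of order $\sqrt{n\log n}$, which hides the second-order term. We show that this loss is unnecessary. For channel coding with a finite input alphabet, maximal error $\varepsilon$, and a shared random permutation, the largest number of messages satisfies
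$$\log M_n(\varepsilon)=\max_p\inf_{W\in\mathcal W}\Big[n\chi(W,p)+\sqrt{nV(W,p)}\,\Phi^{-1}(\varepsilon)\Big]+O(n^{2/5}\log^2n).\tag{2}$$
Here $p$ runs over the types of length $n$, $\chi$ is the Holevo quantity, $V$ is its variance, and $\mathcal W$ is the set of channels obtained by memoryless jamming. No regularity of $\mathcal W$ is assumed. Analogous formulas hold for the other two problems. To our knowledge, the second-order term was not known against an entangled jammer, nor for compound classical-quantum channels without one.

The direct parts share the following steps.

1. We use the universal Schur–Weyl test, and leave $O(n^{2/5})$ randomly placed systems out of it.
2. Using the Araki–Lieb–Thirring inequality, we show that on *every* state the error of this test is bounded by the lower tail of a sum of single-site observables. The threshold shifts by $n^{1/3}$, up to logarithmic factors.
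3. In the analysis, we measure the jammer's inputs at the omitted positions. This confines the jammer to a small convex set of channels, and we choose the observables that belong to the worst channel in that set.
4. We couple the outcomes of these observables to independent variables, and apply the Berry–Esseen theorem.

The main new ingredient is step 2 (Proposition III.4). After it, only local measurements have to be analyzed.

Section II contains notation and known tools. Section III compares the three information densities. Section IV proves the coding theorems: Stein's lemma in IV-A, compression in IV-B, and channel coding in IV-C.

## II. Preliminaries

Let $\mathcal H$ be a Hilbert space of dimension $d<\infty$, with state space $\mathcal S(\mathcal H)$. Powers and logarithms are taken on supports. We write $\{A<t\}$, $\{A\ge t\}$, etc. for spectral projections. A *test* is an operator $0\le T\le I$. For a state $\rho$ and $\sigma\ge0$ with $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$, let
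$$D(\rho\|\sigma):=\operatorname{Tr}\rho(\log\rho-\log\sigma),\qquad V(\rho\|\sigma):=\operatorname{Tr}\rho(\log\rho-\log\sigma)^2-D(\rho\|\sigma)^2 .$$

Let $\mathcal X$ be a finite set and $\mathcal P(\mathcal X)$ the set of probability distributions on it. Let $\mathcal P_n(\mathcal X)$ be the set of *types*, i.e., empirical distributions of sequences $\mathbf x\in\mathcal X^n$. A *channel* is a map $W:\mathcal X\to\mathcal S(\mathcal H)$. We put $W(\mathbf x):=\bigotimes_jW(x_j)$ and $W(p):=\sum_ap(a)W(a)$. Operator-valued functions on $\mathcal X$ carry the norm $\|W\|:=\max_a\|W(a)\|_1$.

We fix $\varepsilon\in(0,1)$ and put $z:=\Phi^{-1}(\varepsilon)$. The letter $c$ denotes positive constants, which may change from line to line. They depend only on $\varepsilon$, $d$, $|\mathcal X|$, and the alternative hypothesis $\sigma$ when there is one. **All statements involving $n$ are for $n\ge n_0$, where $n_0$ depends only on the same data.**

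Let $U_\pi$ be the unitary that permutes tensor factors according to $\pi$, and let $\operatorname{Sym}(A):=\frac1{n!}\sum_\pi U_\pi AU_\pi^*$. An operator is *symmetric* if it commutes with all $U_\pi$. It is *$\mathbf x$-symmetric* if it commutes with those $U_\pi$ for which $\pi$ fixes $\mathbf x$.

Schur–Weyl duality gives $\mathcal H^{\otimes n}=\bigoplus_\lambda\mathcal U_\lambda\otimes\mathcal V_\lambda$, where the $\mathcal V_\lambda$ are inequivalent irreducible representations of the symmetric group. There are at most $(n+1)^d$ summands, and $\dim\mathcal U_\lambda\le(n+1)^{d(d-1)/2}$. Following [8], up to normalization, we define
$$\Omega_n:=\bigoplus_\lambda\frac{I_{\mathcal U_\lambda\otimes\mathcal V_\lambda}}{\dim\mathcal V_\lambda},\qquad \Omega_{\mathbf x}:=\bigotimes_{a\in\mathcal X}\Omega_{n_a},\qquad g:=(n+1)^{|\mathcal X|d^2},$$
where $\Omega_{n_a}$ acts on the $n_a$ positions at which $\mathbf x$ has the letter $a$.

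**Lemma II.1.** The operator $\Omega_{\mathbf x}$ is positive definite and $\mathbf x$-symmetric, it commutes with every $\mathbf x$-symmetric operator, and $\operatorname{Tr}\Omega_{\mathbf x}\le g$. Every $\mathbf x$-symmetric $A\ge0$ satisfies $A\le(\operatorname{Tr}A)\Omega_{\mathbf x}$. The same holds for $\Omega_n$ and symmetric operators.

*Proof.* By Schur's lemma, an $\mathbf x$-symmetric $A$ is a direct sum of blocks $A_{\boldsymbol\lambda}\otimes I$, where $I$ acts on $\bigotimes_a\mathcal V_{\lambda_a}$. On such a block, $\Omega_{\mathbf x}$ is the scalar $1/\prod_a\dim\mathcal V_{\lambda_a}$. If $A\ge0$, then $\|A_{\boldsymbol\lambda}\|\prod_a\dim\mathcal V_{\lambda_a}\le\operatorname{Tr}A$. Finally, $\operatorname{Tr}\Omega_n=\sum_\lambda\dim\mathcal U_\lambda\le(n+1)^{d^2}$. ∎

We use the Araki–Lieb–Thirring inequality [16],
$$\operatorname{Tr}(BAB)^r\le\operatorname{Tr}B^rA^rB^r,\qquad A,B\ge0,\ r\ge1,\tag{3}$$
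and the Hayashi–Nagaoka inequality [17]: for a test $P$, $Q\ge0$ and $s>0$,
$$I-(P+Q)^{-1/2}P(P+Q)^{-1/2}\le(1+s)(I-P)+(2+s+1/s)Q.\tag{4}$$

Let $\rho=\sum_kr_k|e_k\rangle\langle e_k|$ be a state and $\tau=\sum_ls_l|f_l\rangle\langle f_l|$, both positive definite. Their *Nussbaum–Szkoła variable* $Z$ takes the value $\log(r_k/s_l)$ with probability $r_k|\langle e_k,f_l\rangle|^2$. Its law does not depend on the choice of eigenbases. It has mean $D(\rho\|\tau)$ and variance $V(\rho\|\tau)$, and for tensor products it is a sum of independent terms. The next lemma is a form of the bound in [3].

**Lemma II.2.** For every test $T$ and $u\in\mathbb R$,
$$\operatorname{Tr}\rho(I-T)+ne^u\operatorname{Tr}\tau T\ge\mathbb P(Z\le u)-1/n .$$

*Proof.* Put $\gamma:=ne^u$. Since $T\ge T^2$ and $I-T\ge(I-T)^2$, the left-hand side is at least
$$\sum_{k,l}\Big(r_k|\langle e_k,(I-T)f_l\rangle|^2+\gamma s_l|\langle e_k,Tf_l\rangle|^2\Big)\ge\sum_{k,l}\frac{r_k\gamma s_l}{r_k+\gamma s_l}|\langle e_k,f_l\rangle|^2=\mathbb E\frac1{1+e^Z/\gamma},$$
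by the Cauchy–Schwarz inequality. The last integrand is at least $1-1/n$ when $Z\le u$. ∎

**Lemma II.3.** Let $S$ be a sum of $n$ independent variables with values in $[-b,b]$, $b>0$. Let $\mu$ and $s^2$ be its mean and variance. Then
$$\mathbb P(S\le\mu+sz-cb)\le\varepsilon-n^{-1/2},\qquad \mathbb P(S\le\mu+sz+cb)\ge\varepsilon+n^{-1/2}.$$

*Proof.* Let $\varepsilon_0:=\min\{\varepsilon,1-\varepsilon\}$; we may assume $n^{-1/2}\le\varepsilon_0/4$. If $s<8b/\varepsilon_0$, both claims follow from Chebyshev's inequality. Otherwise, the Berry–Esseen theorem gives $|\mathbb P(S\le\mu+sy)-\Phi(y)|\le2b/s\le\varepsilon_0/4$ for all $y$. Take $y_\pm:=\Phi^{-1}(\varepsilon\pm(n^{-1/2}+2b/s))$. Since $\Phi^{-1}$ is Lipschitz on $[\varepsilon-\varepsilon_0/2,\varepsilon+\varepsilon_0/2]$ and $s\le b\sqrt n$, we have $s|y_\pm-z|\le cb$. ∎

We also need two concentration bounds. Consider $k$ variables in $[-1,1]$ that are independent, or sampled without replacement. By Hoeffding's inequality [18], their average deviates from its mean by more than $u$ with probability at most $2e^{-ku^2/2}$. Next, consider martingale differences bounded by $b$ in absolute value, whose conditional variances sum to at most $s^2$. By Freedman's inequality [19], their sum is below $-u$ with probability at most $\exp(-u^2/(2s^2+2bu))$.

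## III. Information densities

### A. Definitions

We treat two settings together.

- **(S)** The alphabet has one letter, so a channel is a state. A positive definite $\sigma$ is fixed, and we put $\sigma_{W,p}:=\sigma$ and $B_n:=\sigma^{\otimes n}$.
- **(C)** The alphabet is any finite set, and we put $\sigma_{W,p}:=W(p)$ and $B_n:=\Omega_n$.

In both, $\sigma_{W,p}^{\otimes n}\le B_n$. Summing over the support of $p$, let
$$J(W,p):=\sum_ap(a)D(W(a)\|\sigma_{W,p}),\qquad V(W,p):=\sum_ap(a)V(W(a)\|\sigma_{W,p}),$$
$$R_n(W,p):=nJ(W,p)+z\sqrt{nV(W,p)} .$$
In setting (C), $J$ is the Holevo quantity $\chi$. For $\mathbf x$ of type $p$, the *universal* and the *local* information densities are
$$Y_{\mathbf x}:=\log\Omega_{\mathbf x}-\log B_n,\qquad L_{\mathbf x}:=\sum_{j=1}^nL_{x_j}^{(j)},\qquad\text{where }L_a:=\log W(a)-\log\sigma_{W,p},$$
and the superscript indicates the tensor factor. Only the second depends on $W$. Since $\Omega_{\mathbf x}$ commutes with $B_n$,
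$$\operatorname{Tr}B_n\{Y_{\mathbf x}\ge t\}\le e^{-t}\operatorname{Tr}\Omega_{\mathbf x}\le ge^{-t}.\tag{5}$$

**Lemma III.1.** The functions $J$ and $\sqrt V$ are bounded by $c$ in absolute value. They change by at most $c\delta^{1/6}$ when $\|W-W'\|+\|p-p'\|_1\le\delta$.

*Proof.* We have $J=\sum_ap(a)\operatorname{Tr}W(a)L_a$ and
$$\sqrt V=\min_{y\in\mathbb R^{\mathcal X}}\Big(\sum_ap(a)\|(L_a-y_aI)W(a)^{1/2}\|_2^2\Big)^{1/2}.$$
For $0<s\le1/2$, define $J_s$ and $V_s$ by the same formulas with $L_a^s:=\log(W(a)+sI)-\log(\sigma_{W,p}+sI)$. Every state $\rho$ satisfies $\operatorname{Tr}\rho(\log(\rho+sI)-\log\rho)^2\le ds$, because $\log^2(1+y)\le y$. Apply this to $W(a)$, and in setting (C) also to $W(p)$. In setting (S), use $\|\log(\sigma+sI)-\log\sigma\|\le cs$. We get
$$\sum_ap(a)\|(L_a-L_a^s)W(a)^{1/2}\|_2^2\le cs .$$
Hence $|J-J_s|$ and $|\sqrt V-\sqrt{V_s}|$ are at most $c\sqrt s$.

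Both the norm of $L_a^s$ and its Lipschitz constant in $(W,p)$ are at most $c/s$. So $J_s$ and $V_s$ are $cs^{-2}$-Lipschitz. Taking $s=1/2$ gives boundedness. For $\delta\le1/8$, taking $s=\delta^{1/3}$ gives the continuity bound, and for larger $\delta$ it follows from boundedness. ∎

To avoid small eigenvalues, we put $W^\circ(a):=(1-n^{-6})W(a)+n^{-6}I/d$. Then
$$\|W^\circ(\mathbf x)-W(\mathbf x)\|_1\le2n^{-5},\qquad|R_n(W^\circ,p)-R_n(W,p)|\le c,\tag{6}$$
and $\log W^\circ(a)$ and $\log\sigma_{W^\circ,p}$ have norm at most $c\log n$.

**Lemma III.2.** Let $W$ have positive definite outputs, and let $\mathbf x$ have type $p$. Put $\rho:=W(\mathbf x)$, $\tau:=\sigma_{W,p}^{\otimes n}$ and $G:=B_n\tau^{-1}$. Then $\Omega_{\mathbf x}$, $B_n$ and $\tau$ commute, $G$ is symmetric and positive definite, and $\operatorname{Tr}\rho G\le g^2$.

*Proof.* All but the last claim follow from Lemma II.1. In setting (S), $G=I$. In setting (C), the sequences of type $p$ have total $p^{\otimes n}$-probability at least $(n+1)^{-|\mathcal X|}$, so $\operatorname{Sym}(\rho)\le g\tau$. Thus $\operatorname{Tr}\rho G=\operatorname{Tr}\operatorname{Sym}(\rho)G\le g\operatorname{Tr}\Omega_n\le g^2$. ∎

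### B. Memoryless outputs

On product states, the universal density can be compared directly with the Nussbaum–Szkoła variable. Comparisons of this kind were used for other i.i.d. tasks in [20], [21]. We need a version that is uniform in the channel.

**Lemma III.3.** Let $W$ be any channel, and let $\mathbf x$ have type $p$.

(i) If $t\le R_n(W,p)-c\log n$, then $\operatorname{Tr}W(\mathbf x)\{Y_{\mathbf x}<t\}\le\varepsilon-\frac1{2\sqrt n}$.

(ii) Every test $T$ with $\operatorname{Tr}W(\mathbf x)(I-T)\le\varepsilon$ satisfies $\operatorname{Tr}B_nT\ge\exp(-R_n(W,p)-c\log n)$.

*Proof.* Take $\rho,\tau,G$ as in Lemma III.2 for $W^\circ$, and let $Z$ be the Nussbaum–Szkoła variable of $(\rho,\tau)$. By Lemma II.3 and (6), the numbers $u_\pm:=R_n(W,p)\pm c\log n$ satisfy
$$\mathbb P(Z\le u_-)\le\varepsilon-n^{-1/2},\qquad\mathbb P(Z\le u_+)\ge\varepsilon+n^{-1/2}.\tag{7}$$

(i) We have $Y_{\mathbf x}=(\log\Omega_{\mathbf x}-\log\tau)-\log G$, and the terms commute. For $t\le u_--\log(ng^2)$ this gives
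$$\{Y_{\mathbf x}<t\}\le\{\log\Omega_{\mathbf x}-\log\tau<u_-\}+\{G>ng^2\}.$$
By Markov's inequality, the last projection has probability at most $1/n$ in the state $\rho$.

Both $\rho$ and $\tau$ commute with $\Omega_{\mathbf x}$, so their eigenvectors can be chosen within its eigenspaces. On the eigenspace with eigenvalue $w$, every eigenvalue $r_k$ of $\rho$ is at most $w$, by Lemma II.1. There, $\log(w/s_l)<u_-$ implies $\log(r_k/s_l)<u_-$. Hence the first projection on the right has probability at most $\mathbb P(Z\le u_-)$. Now use (6) and (7).

(ii) Lemma II.2, (6) and (7) give $ne^{u_+}\operatorname{Tr}\tau T\ge n^{-1/2}-1/n-2n^{-5}\ge1/n$. Since $\tau\le B_n$, the claim follows. ∎

### C. A domination property

Classically, the empirical mutual information dominates every information density pointwise, and so it has a smaller lower tail under every distribution. An inequality between non-commuting observables does not order their spectral projections. The next proposition shows that the classical conclusion nevertheless holds after a shift of the threshold.

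**Proposition III.4.** Let $\mathbf x$ have type $p$, and let $W$ have positive definite outputs. Let $b\ge2$ bound the norms of $\log\sigma_{W,p}$ and of all $\log W(a)$. Then, for every $t\in\mathbb R$,
$$\{Y_{\mathbf x}<t\}\le\{L_{\mathbf x}<t+\kappa\}+\frac3nI,\qquad\kappa:=c\,b\,n^{1/3}\log n .\tag{8}$$

*Proof.* Let $\rho,\tau,G$ be as in Lemma III.2, and let $0<\theta\le1/b$. The operator
$$A:=(G^\theta\rho^{2\theta}G^\theta)^{1/(2\theta)}$$
is $\mathbf x$-symmetric. By (3) with $r=1/(2\theta)\ge1$, we have $\operatorname{Tr}A\le\operatorname{Tr}\rho G\le g^2$. Lemma II.1 therefore gives $A\le g^2\Omega_{\mathbf x}$. Apply the operator monotone function $y\mapsto y^{2\theta}$, and multiply by $B_n^{-\theta}$ on both sides. This yields
$$\tau^{-\theta}\rho^{2\theta}\tau^{-\theta}\le g^{4\theta}e^{2\theta Y_{\mathbf x}}.\tag{9}$$

The left-hand side is the tensor product of the operators $S_{x_j}$, where $S_a:=\sigma_{W,p}^{-\theta}W(a)^{2\theta}\sigma_{W,p}^{-\theta}$. This is the symmetric splitting [22] of $e^{2\theta L_a}$. Indeed, the power series of $S_a$ and $e^{2\theta L_a}$ in $\theta$ both begin with $I+2\theta L_a+2\theta^2L_a^2$. In each series the term of order $k$ has norm at most $(4\theta b)^k/k!$. Hence $\|e^{2\theta L_a}-S_a\|\le\frac13e^4(4\theta b)^3$. Since $S_a\ge e^{-4}I$, there is an absolute constant $c_0$ such that
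$$e^{2\theta L_a}\le e^{c_0(\theta b)^3}S_a .$$
Taking tensor products and using (9), we get
$$e^{2\theta L_{\mathbf x}}\le e^{c_0n(\theta b)^3}g^{4\theta}e^{2\theta Y_{\mathbf x}}.\tag{10}$$

Let $Q:=\{Y_{\mathbf x}<t\}$ and $E:=\{L_{\mathbf x}\ge t+\kappa\}$. By (10),
$$QEQ\le e^{-2\theta(t+\kappa)}Qe^{2\theta L_{\mathbf x}}Q\le\exp\big(-2\theta\kappa+4\theta\log g+c_0n(\theta b)^3\big)Q .$$
Choose $\theta:=b^{-1}(\log n/n)^{1/3}$. The exponential factor is at most $n^{-2}$ as soon as
$$\kappa\ge2\log g+(1+c_0/2)\,b\,n^{1/3}(\log n)^{2/3},$$
which holds for the $\kappa$ in (8). Thus $\|QE\|\le1/n$. For a unit vector $\psi$ we get $\|Q\psi\|\le\|(I-E)\psi\|+1/n$, and squaring gives (8). ∎

**Remark III.5.** No state appears in (8), and its left-hand side does not depend on $W$. We may therefore write the actual state as any mixture, and use a different $W$ for each component. The shift is $o(\sqrt n)$ for $b=O(\log n)$ because the splitting error in (10) is cubic in $\theta$. Operators similar to $A$ occur in the Rényi chain rule of [23].

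### D. Entangled inputs

Let $\mathcal K$ be a Hilbert space of any dimension. For $a\in\mathcal X$, let $\Lambda_a$ be a completely positive trace-preserving (CPTP) map from $\mathcal K$ to $\mathcal H$. Put $\Lambda_{\mathbf x}:=\bigotimes_j\Lambda_{x_j}$, and for a state $\xi$ on $\mathcal K$ let $W_\xi(a):=\Lambda_a(\xi)$.

We now extend Lemma III.3(i) to entangled inputs. The idea of localizing a symmetric state by measuring a few of its systems comes from proofs of de Finetti theorems [24].

**Proposition III.6.** Let $m\ge n^{2/5}$, let $\zeta$ be a symmetric state on $\mathcal K^{\otimes(n+2m)}$, and let $\zeta_n$ be its marginal on the first $n$ systems. If $\mathbf x$ has type $p$ and
$$t\le\inf_\xi R_n(W_\xi,p)-c\,n^{2/5}\log^2n,$$
then $\operatorname{Tr}\Lambda_{\mathbf x}(\zeta_n)\{Y_{\mathbf x}<t\}\le\varepsilon-\frac1{2\sqrt n}$.

*Proof.* Divide the last $2m$ systems into two control blocks of size $m$. All measurements below serve only the analysis.

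*Step 1: estimation.* Measure a copy of $\mathcal K$ as follows. Pick $a\in\mathcal X$ uniformly, apply $\Lambda_a$, and perform a fixed informationally complete measurement with finitely many outcomes on $\mathcal H$. Linear inversion turns the result into an estimator with norm at most $c$, whose mean in any state $\xi$ is $W_\xi$. Let $\hat W$ and $\hat W'$ be the averages of these estimators over the first and the second control block.

Pair the systems of the two blocks. The joint law of the results is invariant under swaps within pairs. So the law of $\hat W-\hat W'$ is unchanged when its $m$ summands are multiplied by independent random signs. Hoeffding's inequality, applied to each coordinate, gives
$$\mathbb P(\|\hat W-\hat W'\|>\eta)\le n^{-2},\qquad\eta:=c\,n^{-1/5}\sqrt{\log n}.\tag{11}$$

*Step 2: choice of the observables.* Given the results on the first block, let $\mathcal B$ be the set of channels in the closure of $\{W_\xi\}_\xi$ within distance $2\eta$ of $\hat W$. This set is compact and convex. Choose a minimizer of $W\mapsto J(W^\circ,p)$ on $\mathcal B$, or any $W_\xi$ if $\mathcal B$ is empty. Let $W_*$ be its image under $W\mapsto W^\circ$. By (6) and continuity,
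$$R_n(W_*,p)\ge\inf_\xi R_n(W_\xi,p)-c.\tag{12}$$

Let $L_a$ be the observables belonging to $(W_*,p)$. Proposition III.4 applies to them with $b=c\log n$, and $\|L_a\|\le2b$. In both settings, the derivative of $J(\cdot,p)$ at $W_*$ in a traceless direction $H$ is $\sum_ap(a)\operatorname{Tr}H(a)L_a$. By minimality, this is non-negative for $H=W^\circ-W_*$ with $W\in\mathcal B$. Therefore
$$\|W-W_*\|\le5\eta,\qquad\sum_ap(a)\operatorname{Tr}(W(a)-W_*(a))L_a\ge-4bn^{-6},\qquad W\in\mathcal B.\tag{13}$$

The state $\zeta_n$ is the mixture of its conditional states given the results on the first block. Applying (8) to each component, we get
$$\operatorname{Tr}\Lambda_{\mathbf x}(\zeta_n)\{Y_{\mathbf x}<t\}\le\mathbb P\Big(\sum_{j=1}^n\ell_j<t+cn^{1/3}\log^2n\Big)+\frac3n,\tag{14}$$
where $\ell_j$ is the outcome of measuring $L_{x_j}$ on the $j$-th output. Since $\zeta$ is symmetric, this probability is the same for every rearrangement of $\mathbf x$. We may thus replace $\mathbf x$ by a uniformly random rearrangement $(X_1,\dots,X_n)$.

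*Step 3: coupling.* Measure the first control block, then the systems $1,\dots,n$ in order, and finally the second control block. After obtaining $\ell_j$ we generate an auxiliary variable $\ell_j^*$ by classical post-processing, as specified below. Let $\mathcal F_j$ be generated by the results on the first block and by $X_k,\ell_k,\ell_k^*$ for $k\le j$.

Given $\mathcal F_{j-1}$, the unmeasured systems are in a symmetric state. Let $\xi_j$ be its one-site marginal, and put $W_j:=W_{\xi_j}$. Given also the whole sequence $(X_k)_k$, the variable $\ell_j$ has the law of $L_{X_j}$ in the state $W_j(X_j)$. Using fresh randomness, couple it maximally to a variable $\ell_j^*$ that has the law of $L_{X_j}$ in the state $W_*(X_j)$. Then
$$\mathbb P(\ell_j\ne\ell_j^*\mid\mathcal F_{j-1})\le\|W_j-W_*\|.\tag{15}$$
Given $\mathcal F_0$ and $(X_k)_k$, the $\ell_j^*$ are independent, and their sum has mean $nJ(W_*,p)$ and variance $nV(W_*,p)$. By Lemma II.3 and (12),
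$$\mathbb P\Big(\sum_j\ell_j^*\le\inf_\xi R_n(W_\xi,p)-c\log n\Big)\le\varepsilon-n^{-1/2}.\tag{16}$$

*Step 4: the channels $W_j$ stay in $\mathcal B$.* Given $\mathcal F_{j-1}$, each system of the second block is also in the state $\xi_j$. Hence $W_j=\mathbb E[\hat W'\mid\mathcal F_{j-1}]$, and
$$\|W_j-\hat W\|\le\eta+c\,\mathbb P(\|\hat W-\hat W'\|>\eta\mid\mathcal F_{j-1}).$$
These conditional probabilities form a martingale, whose mean is at most $n^{-2}$ by (11). By Doob's maximal inequality, with probability at least $1-1/n$ they are all at most $1/n$. In that case $W_j\in\mathcal B$ for every $j$.

*Step 5: the coupling error.* Let $\Delta_j:=(\ell_j-\ell_j^*)\mathbf 1\{W_j\in\mathcal B\}$. By (13) and (15),
$$|\Delta_j|\le4b,\qquad\mathbb E[\Delta_j^2\mid\mathcal F_{j-1}]\le80b^2\eta .$$
The law of the outcomes recorded before step $j$ depends on $(X_k)_k$ only through $X_1,\dots,X_{j-1}$. So, given $\mathcal F_{j-1}$, the letter $X_j$ is distributed according to the type $p_j$ of the remaining $n-j+1$ letters. By (13),
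$$\mathbb E[\Delta_j\mid\mathcal F_{j-1}]=\mathbf 1\{W_j\in\mathcal B\}\sum_ap_j(a)\operatorname{Tr}(W_j(a)-W_*(a))L_a\ge-4bn^{-6}-10b\eta\|p_j-p\|_1 .$$
By Hoeffding's inequality and a union bound, with probability at least $1-1/n$ we have $\|p_j-p\|_1\le c\sqrt{\log n/(n-j+1)}$ for all $j$. The conditional means then sum to at least $-cb\eta\sqrt{n\log n}$.

By Freedman's inequality, with probability at least $1-1/n$,
$$\sum_j\big(\Delta_j-\mathbb E[\Delta_j\mid\mathcal F_{j-1}]\big)\ge-cb\sqrt{n\eta\log n}.$$
Both losses are at most $cn^{2/5}\log^2n$. Together with Step 4, this gives
$$\mathbb P\Big(\sum_j\ell_j<\sum_j\ell_j^*-cn^{2/5}\log^2n\Big)\le\frac3n .$$
By (14) and (16), the trace in the statement is at most $\varepsilon-n^{-1/2}+6/n\le\varepsilon-\frac1{2\sqrt n}$. ∎

## IV. Coding theorems

Let $\mathcal I$ be any non-empty set. For each $i\in\mathcal I$, let $\mathcal K_i$ be a Hilbert space, and let $\Lambda_{i,a}$, $a\in\mathcal X$, be CPTP maps from $\mathcal K_i$ to $\mathcal H$. The index $i$ is unknown but fixed during the $n$ uses, and the jammer chooses any state $\zeta$ on $\mathcal K_i^{\otimes n}$. The channels arising from memoryless jamming form the set
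$$\mathcal W:=\{a\mapsto\Lambda_{i,a}(\xi):\ i\in\mathcal I,\ \xi\in\mathcal S(\mathcal K_i)\},$$
which need not be convex or closed.

We call the problem *unjammed* if every $\mathcal K_i$ is one-dimensional. This is the i.i.d. model of [1], and $\mathcal W$ can then be any non-empty set of channels. We put
$$(r_n,m):=\begin{cases}(\log n,\ 0)&\text{in the unjammed case},\\ (n^{2/5}\log^2n,\ \lceil n^{2/5}\rceil)&\text{otherwise},\end{cases}\qquad n':=n-2m .$$
By Lemma III.1, $|R_n-R_{n'}|\le cm$. Hence Lemma III.3(i) and Proposition III.6 give the following. For every $i$, every $\mathbf x\in\mathcal X^{n'}$ of type $p$, and every symmetric state $\zeta$ on $\mathcal K_i^{\otimes n}$,
$$\operatorname{Tr}\Lambda_{i,\mathbf x}(\zeta_{n'})\{Y_{\mathbf x}<t\}\le\varepsilon-\frac1{2\sqrt n},\qquad t:=\inf_{W\in\mathcal W}R_n(W,p)-cr_n .\tag{17}$$

### A. Stein's lemma with composite null hypothesis and a jammer

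We work in setting (S), where $\mathcal W$ is a set of states, denoted by $\mathcal N$. The support condition of [1] reduces to $\sigma>0$ when $\mathcal H$ is restricted to $\operatorname{supp}\sigma$. Let $\beta_n(\varepsilon)$ be the least value of $\operatorname{Tr}\sigma^{\otimes n}T$ over tests $T$ such that
$$\operatorname{Tr}\Lambda_i^{\otimes n}(\zeta)(I-T)\le\varepsilon\qquad\text{for all }i\text{ and }\zeta .$$

The first-order rate $\inf_{\rho\in\mathcal N}D(\rho\|\sigma)$ was obtained for composite i.i.d. null hypotheses in [7], [25], [9], [1], and for arbitrarily varying product states in [9]. First-order results for broad classes of entangled sources are given in [13], [26]. The second-order term for a single i.i.d. state is due to [4], [5].

**Theorem IV.1.** For every positive definite $\sigma$,
$$-cr_n\le-\log\beta_n(\varepsilon)-\inf_{\rho\in\mathcal N}\Big[nD(\rho\|\sigma)+z\sqrt{nV(\rho\|\sigma)}\Big]\le c\log n .$$

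*Proof.* The null hypothesis contains $\rho^{\otimes n}$ for every $\rho\in\mathcal N$, so Lemma III.3(ii) gives the upper bound.

For the lower bound, take $t$ from (17), and let $T:=\operatorname{Sym}(\{Y_{\mathbf x}\ge t\}\otimes I^{\otimes2m})$, where $\mathbf x$ is the only sequence of length $n'$. Moving $\operatorname{Sym}$ from the test to the jammer's state, we get from (17) and (5) that
$$\operatorname{Tr}\Lambda_i^{\otimes n}(\zeta)(I-T)\le\varepsilon-\frac1{2\sqrt n},\qquad\operatorname{Tr}\sigma^{\otimes n}T\le ge^{-t}(\operatorname{Tr}\sigma)^{2m}\tag{18}$$
for all $i$ and $\zeta$. This proves the claim. ∎

**Corollary IV.2.** Let $D_*$ be the minimum of $D(\cdot\|\sigma)$ on the closure of $\mathcal N$, and let $\mathcal N_*$ be the set of minimizers. Then
$$-\log\beta_n(\varepsilon)=nD_*+\sqrt n\,\min_{\rho\in\mathcal N_*}z\sqrt{V(\rho\|\sigma)}+o(\sqrt n).$$

*Proof.* By continuity, the infimum in Theorem IV.1 is attained at some $\rho_n$ in the closure of $\mathcal N$. Restricting it to $\mathcal N_*$ gives the upper bound. Since $V$ is bounded, every limit point of $(\rho_n)$ lies in $\mathcal N_*$. The lower bound follows from $D(\rho_n\|\sigma)\ge D_*$ and the continuity of $V$. ∎

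### B. Universal compression of jammed sources

The possible source states are again $\Lambda_i^{\otimes n}(\zeta)$. A compression scheme of size $M$ is a CPTP map on $\mathcal H^{\otimes n}$ that factors into two CPTP maps through a system of dimension $M$. It has Kraus operators $A_k$ of rank at most $M$. Its entanglement fidelity, in the square-root convention of [1], is
$$F_e(\omega)=\Big(\sum_k|\operatorname{Tr}\omega A_k|^2\Big)^{1/2}.\tag{19}$$
Let $N_n(\varepsilon)$ be the least size for which $F_e\ge1-\varepsilon$ can be achieved on all source states.

The first-order rate for unknown i.i.d. sources goes back to [27]; see also [1], and [26] for correlated sources. The second-order term for a known i.i.d. source was determined in [28].

**Theorem IV.3.** With $S(\rho):=-\operatorname{Tr}\rho\log\rho$,
$$-c\log n\le\log N_n(\varepsilon)-\sup_{\rho\in\mathcal N}\Big[nS(\rho)-z\sqrt{nV(\rho\|I)}\Big]\le cr_n .$$

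*Proof.* Take $\sigma=I$ and the test $T$ in (18). The projection $Q:=\{T\ge1/n\}$ satisfies $T-I/n\le Q\le nT$. So $\operatorname{Tr}\omega Q\ge1-\varepsilon$ for every source state $\omega$, and $\operatorname{Tr}Q\le nge^{-t}d^{2m}$. Measure $\{Q,I-Q\}$, and on the second outcome prepare a fixed state in the range of $Q$. This scheme has size $\operatorname{Tr}Q$, and $Q$ is one of its Kraus operators. Hence $F_e(\omega)\ge1-\varepsilon$, which proves the upper bound.

For the lower bound, take a scheme of size $M$ with fidelity at least $1-\varepsilon$. Formula (19) defines a seminorm on operators. Let $Q_k$ project onto the range of $A_k$. For $\omega\ge0$, the Cauchy–Schwarz inequality gives $|\operatorname{Tr}\omega A_k|^2\le\operatorname{Tr}\omega Q_k\cdot\operatorname{Tr}\omega A_k^*A_k$. Hence
$$F_e(\omega)\le\operatorname{Tr}\omega,\qquad F_e(\omega)^2\le M\|\omega\|\operatorname{Tr}\omega .\tag{20}$$
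In particular, $F_e$ is bounded by the trace norm on self-adjoint operators.

Fix $\rho\in\mathcal N$, and let $u_+=-nS(\rho)+z\sqrt{nV(\rho\|I)}+c\log n$ be as in (7). Split $(\rho^\circ)^{\otimes n}$ into the part with eigenvalues above $e^{u_+}$ and the rest. By (7), the first part has trace at most $1-\varepsilon-n^{-1/2}$. Then (6) and (20) give
$$1-\varepsilon-2n^{-5}\le F_e\big((\rho^\circ)^{\otimes n}\big)\le1-\varepsilon-n^{-1/2}+\sqrt{Me^{u_+}} .$$
Thus $M\ge e^{-u_+}/(4n)$. Taking the supremum over $\rho$ finishes the proof. ∎

### C. Compound channels with a jammer

We now work in setting (C). A code consists of codewords $\mathbf x_1,\dots,\mathbf x_M\in\mathcal X^n$ and a POVM $D_1,\dots,D_M$ on $\mathcal H^{\otimes n}$. The sender rearranges the codeword by a uniformly random permutation, and the receiver undoes it. The jammer knows the code, the message and $i$, but not the permutation. The maximal error is therefore
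$$\sup_{i,k,\zeta}\operatorname{Tr}\Lambda_{i,\mathbf x_k}(\operatorname{Sym}(\zeta))(I-D_k).\tag{21}$$
Let $M_n(\varepsilon)$ be the largest $M$ for which (21) can be made at most $\varepsilon$. In the unjammed case the permutation has no effect, and (21) is the maximal error of a deterministic code for the compound channel $\mathcal W$.

The capacity of compound classical-quantum channels was obtained in [29], [8], [30], and with a shorter proof in [1]. Arbitrarily varying channels were treated in [10], [31], and entangled jammers in [11], [12]. Error exponents of universal codes, which we do not consider here, are studied in [32].

At second order, the result for one known classical-quantum channel is in [6]. For classical channels, Polyanskiy [33] found the compound dispersion under regularity assumptions. Kosut and Kliewer [34] found the dispersion of a large class of classical arbitrarily varying channels with shared randomness, and observed that it agrees with the dispersion under i.i.d. jamming.

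**Theorem IV.4.** For every finite input alphabet and every family as above,
$$-cr_n\le\log M_n(\varepsilon)-\max_{p\in\mathcal P_n(\mathcal X)}\inf_{W\in\mathcal W}\Big[n\chi(W,p)+z\sqrt{nV(W,p)}\Big]\le c\log n .$$
The constant $c$ depends only on $\varepsilon$, $|\mathcal X|$ and $\dim\mathcal H$.

*Proof.* Write $R^*$ for the max-inf in the statement. A code with error at most $\varepsilon$ satisfies $\operatorname{Tr}W(\mathbf x_k)(I-D_k)\le\varepsilon$ for all $k$ and all $W\in\mathcal W$. Apply Lemma III.3(ii), and optimize over $W$ separately for each $k$. This gives $\operatorname{Tr}\Omega_nD_k\ge\exp(-R^*-c\log n)$. These numbers sum to at most $g$, which proves the upper bound.

For the lower bound, note first that Fannes' inequality for the entropy and Lemma III.1 for $\sqrt V$ give
$$|R_n(W,p)-R_n(W,p')|\le cn^{1/3}\qquad\text{if }\|p-p'\|_1\le4|\mathcal X|/n .\tag{22}$$
Hence some $p\in\mathcal P_{n'}(\mathcal X)$ has $t\ge R^*-cr_n$ in (17). In the unjammed case $n'=n$, and no rounding is needed.

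We use a decoder of the type introduced in [8]. For $\mathbf x\in\mathcal X^{n'}$ of type $p$, put $P_{\mathbf x}:=\{Y_{\mathbf x}\ge t\}$. The average of these projections over the type class is $\operatorname{Sym}(P_{\mathbf x})$. For any state $\omega$, Lemma II.1 and (5) give
$$\operatorname{Tr}\omega\operatorname{Sym}(P_{\mathbf x})=\operatorname{Tr}\operatorname{Sym}(\omega)P_{\mathbf x}\le\operatorname{Tr}\Omega_{n'}P_{\mathbf x}\le ge^{-t}.$$

Let $M:=\lfloor e^t/(16n^2g^2)\rfloor$. If $M=0$, the code with one message proves the claim. Otherwise, draw $2M$ words independently and uniformly from the type class. For each $k$, the sum $\sum_{l\ne k}\operatorname{Tr}\Omega_{\mathbf x_k}P_{\mathbf x_l}$ has expectation at most $2Mg^2e^{-t}$. Fix a realization in which the average over $k$ obeys this bound, and keep the better half of the words. These $M$ words satisfy
$$\sum_{l\ne k}\operatorname{Tr}\Omega_{\mathbf x_k}P_{\mathbf x_l}\le4Mg^2e^{-t}\le\frac1{4n^2}\qquad\text{for every }k .$$

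Let $D_k:=(\sum_lP_{\mathbf x_l})^{-1/2}P_{\mathbf x_k}(\sum_lP_{\mathbf x_l})^{-1/2}$, and add $I-\sum_kD_k$ to one of these operators. Every $\mathbf x_k$-symmetric state $\omega$ satisfies $\omega\le\Omega_{\mathbf x_k}$. So (4) with $s=1/n$ gives
$$\operatorname{Tr}\omega(I-D_k)\le\operatorname{Tr}\omega(I-P_{\mathbf x_k})+2/n .\tag{23}$$

Append $2m$ arbitrary letters to each word, and let the decoder discard the corresponding outputs. For symmetric $\zeta$, the remaining output $\Lambda_{i,\mathbf x_k}(\zeta_{n'})$ is $\mathbf x_k$-symmetric. By (17) and (23), the error (21) is at most
$$\varepsilon-\frac1{2\sqrt n}+\frac2n\le\varepsilon-\frac3n .\tag{24}$$
Finally, $\log M\ge R^*-cr_n$. ∎

To identify the coefficient of $\sqrt n$, let $\overline{\mathcal W}$ be the closure of $\mathcal W$. For a probability measure $\mu$ on it, put $C(\mu):=\max_p\int\chi(W,p)\,d\mu(W)$. Since $\chi$ is continuous, and concave in $p$, the minimax theorem gives
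$$C:=\max_{p\in\mathcal P(\mathcal X)}\min_{W\in\overline{\mathcal W}}\chi(W,p)=\min_\mu C(\mu).$$
Let $\Pi$ be the set of maximizing $p$, and $\mathcal M$ the set of minimizing $\mu$. Both are compact, the latter in the weak topology.

**Corollary IV.5.** In the setting of Theorem IV.4,
$$\log M_n(\varepsilon)=nC+\sqrt n\,\max_{p\in\Pi}\min_{\mu\in\mathcal M}\int z\sqrt{V(W,p)}\,d\mu(W)+o(\sqrt n).$$

*Proof.* We adapt the standard sensitivity analysis of saddle values [35]. Let $v$ be the claimed coefficient. Put $u:=z\sqrt V$ and
$$f(s):=\max_p\min_{W\in\overline{\mathcal W}}[\chi(W,p)+s\,u(W,p)].$$
By Theorem IV.4 and (22), $\log M_n(\varepsilon)=nf(n^{-1/2})+o(\sqrt n)$. It remains to show that $(f(s)-C)/s\to v$ as $s\searrow0$.

Let $p_s$ attain $f(s)$. Since $f(s)\to C$, every limit point of $p_s$ lies in $\Pi$. For each $\mu\in\mathcal M$ we have $f(s)\le C+s\int u(W,p_s)\,d\mu(W)$. Hence the upper limit is at most $v$.

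Conversely, let $p\in\Pi$ attain $v$. By the minimax theorem,
$$h(s):=\max_q\min_W[\chi(W,q)+s\,u(W,p)]=\min_\mu\Big[C(\mu)+s\int u(W,p)\,d\mu(W)\Big].$$
As $s\searrow0$, all limit points of the minimizing measures lie in $\mathcal M$. Also $C(\mu)\ge C$ for every $\mu$. So for any $\delta>0$ there is an $s_0>0$ with $h(s_0)\ge C+s_0(v-\delta)$.

Let $q$ attain $h(s_0)$, and for $s<s_0$ put $q_s:=(1-s/s_0)p+(s/s_0)q$. By concavity, every $W\in\overline{\mathcal W}$ satisfies
$$\chi(W,q_s)+s\,u(W,p)\ge(1-s/s_0)C+(s/s_0)h(s_0)\ge C+s(v-\delta).$$
By Lemma III.1, $u(W,q_s)\to u(W,p)$ uniformly in $W$. Hence the lower limit is at least $v-\delta$. ∎

**Remark IV.6.** If all $\mathcal K_i$ have the same finite dimension $d'$, then $O(\log n)$ bits of shared randomness suffice. We use Ahlswede's elimination technique [36], as adapted to quantum jammers in [11].

Let $E_{i,k}$ be the image of the error operator for message $k$ under the adjoint of $\Lambda_{i,\mathbf x_k}$. It is a test, and $\operatorname{Sym}(E_{i,k})\le(\varepsilon-3/n)I$ by (24). Average $U_\pi E_{i,k}U_\pi^*$ over $N$ independent uniform permutations. By the matrix Hoeffding inequality [37], the result fails to be bounded by $\operatorname{Sym}(E_{i,k})+I/n$ with probability at most $d'^{\,n}e^{-N/(8n^2)}$.

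There are $e^{O(n)}$ messages, and the family has an $n^{-2}$-net of polynomial size in the diamond norm. So one list of $N=O(n^3)$ permutations works for all messages and all points of the net. Passing to the whole family adds at most $1/n$ to the error.

**Remark IV.7.** The lower bound in Theorem IV.4 also holds for the average error used in [1]. For an arbitrary input alphabet, it can be applied to any finite subset. Letting $\varepsilon\to0$ slowly in the unjammed case then recovers [1, Theorem IV.18].

The upper bound does not extend to the average error in general, since the strong converse can fail there [31]. Suppose, however, that there is a pair $(W_0,p_0)$ such that $p_0$ is the only maximizer of $\chi(W_0,\cdot)$, $W_0$ is the only minimizer of $\chi(\cdot,p_0)$ on $\overline{\mathcal W}$, and $V(W_0,p_0)>0$. Then $\Pi=\{p_0\}$ and $\mathcal M=\{\delta_{W_0}\}$, and Corollary IV.5 gives
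$$\log M_n(\varepsilon)=nC+z\sqrt{nV(W_0,p_0)}+o(\sqrt n).$$
This is the optimal average-error expansion for the single known channel $W_0$ [6]. In this case, neither the average error criterion nor more general shared randomness can improve the second-order term.

**Remark IV.8.** We do not claim that the remainder $n^{2/5}\log^2n$ is optimal. Whether $O(\log n)$ also holds against an entangled jammer is left open.
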